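\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Proof that Reweighted SGD Generalizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distillation with unlabeled examples, a student learns from a teacher whose labels may be wrong. Iliopoulos, Kontonis, Baykal, Menghani, Trinh and Vee correct for this with debiasing weights. They prove that stochastic gradient descent (SGD) then finds a nearly optimal linear student, even if examples are reused and the weighted empirical objective is non-convex. We give a self-contained proof of their multi-pass theorem that consists of a telescoping sum and an elementary comparison of two maxima. It needs no stationary points, nets, concentration inequalities or symmetrization. For a model with $m$ parameters and fixed regularity constants, it also lowers the number of samples from $O(m^2/\epsilon^2)$ to $O(m/\epsilon^2)$, and the number of iterations from $O(1/\epsilon^4)$ to $O(1/\epsilon^2)$.
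\end{abstract}

\section{Introduction}

When labels are scarce, one can train a large ``teacher'' on the available ones and use its predictions on unlabeled data to train a small ``student''~\cite{bucilua,hinton}. The teacher's mistakes bias the student's objective. Iliopoulos et al.~\cite{source} remove this bias by multiplying the loss on each example by a weight, chosen so that the expected weighted loss is the risk under clean labels.

These weights depend on the student's parameters, so they can destroy the convexity of the training objective. The main theoretical result of~\cite{source} is that SGD nevertheless reaches nearly optimal clean risk for linear models and convex losses. It has two parts. In the single-pass part (their Theorem~E.4), each example is fresh, the gradients are unbiased, and the claim reduces to convex optimization. The difficulty is in the multi-pass part (their Theorem~E.5), where a fixed sample is reused.

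The original multi-pass proof goes through stationary points. An imported theorem on non-convex projected SGD supplies an approximate stationary point of the empirical objective. Uniform convergence of the gradient field then shows that all such points are good. That step takes McDiarmid's inequality in each coordinate, a net of the parameter ball, a Hessian estimate and two union bounds.

Our proof follows a single scalar: the inner product of the stochastic gradient with $\Theta-\Theta^*$, where $\Theta^*$ minimizes the clean risk. Its sum along the trajectory telescopes, with or without convexity, and its population mean bounds the excess risk. What remains is to compare its empirical and population means. We do this by replacing the contribution of each example with a random linear function, since a linear function is trivial to maximize over a ball.

This paper contributes the following.
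\begin{itemize}
\item A short proof of the multi-pass theorem, for the same algorithm and under the same assumptions, that invokes no result from optimization or empirical process theory.
\item A stronger conclusion from the same argument. With $N$ samples and $T$ steps, the expected excess risk, averaged over the iterates, is $O(1/\sqrt T+\sqrt{m/N})$.
\end{itemize}
To cover the whole result, we also prove the single-pass theorem. That proof is a condensed form of a known argument.

\subsection{Related work}

\textbf{Uniform convergence of gradients.}
Passing from empirical stationary points to population guarantees, as~\cite{source} does, is the approach of Mei, Bai and Montanari~\cite{mei} and of Foster, Sekhari and Sridharan~\cite{foster}. We know of no later proof of the theorem of~\cite{source} itself.

\noindent\textbf{Direct analyses of SGD.}
The telescoping inequality is the classical regret bound for online gradient descent~\cite{zinkevich}. Kale, Sekhari and Sridharan~\cite{kale} stress that single-pass SGD needs convexity only of the population risk. Closest in outline to our argument is that of Hendrickx and Olshevsky~\cite{hendrickx}. For smooth convex losses, they combine an analysis of projected gradient descent with errors and a separate concentration lemma.

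\noindent\textbf{Contraction inequalities.}
The estimate in Lemma~\ref{lem:max} is known up to a constant factor: it follows from symmetrization and Maurer's vector-contraction inequality~\cite{maurer}. We take from his proof, which extends that of Meir and Zhang~\cite{meir}, the idea of replacing one summand at a time by a random linear function. That route introduces a ghost sample and random signs, and then compares a pair of maximizers. Our simplification is to center at the maximizer of the \emph{other} summands, after which the single display~\eqref{eq:key} does the work of both symmetrization and contraction. Khribch and Ch\'erief-Abdellatif~\cite{khribch} also avoid symmetrization, using convex order, for sums with centered scalar coefficients.

\noindent\textbf{Last-iterate guarantees.}
The single-pass proof in~\cite{source} cites a theorem of Jain, Nagaraj and Netrapalli~\cite{jain}. We use the linearly decaying steps and moving reference point of Zamani and Glineur~\cite{zamani}, whose method Liu and Zhou~\cite{liu} extended to stochastic gradients.

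\subsection{Organization of the paper}

Section~\ref{sec:setting} describes the setting. Section~\ref{sec:main} states and proves the two SGD theorems; the main argument, in Section~\ref{sec:multi}, does not depend on Section~\ref{sec:single}. Section~\ref{sec:conclusion} concludes. The Appendix treats the companion claims of~\cite{source} on stationary points, reshuffling and statistical consistency.

\section{SGD with debiasing weights}\label{sec:setting}

We recall the assumptions of~\cite{source} in Section~\ref{sec:weights} and its algorithms in Section~\ref{sec:sgd}, and record three elementary facts along the way.

\subsection{Debiasing weights}\label{sec:weights}

The student is a linear map $x\mapsto\Theta x$ from $\R^d$ to $\R^L$. We identify $L\times d$ matrices with vectors in $\R^m$, where $m=dL$, so that $\|\Theta\|$ is the Frobenius norm and $\Theta\cdot U$ is the associated inner product. Parameters range over the unit ball $\B$. An example $z=(x,y)$ comes from a clean distribution $\mathbb P$ or a noisy distribution $\D$, which share their $x$-marginal. Given a loss $\ell$ and a weight function $w$, the clean risk and the weighted loss are
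\[
R(\Theta)=\E_{(x,y)\sim\mathbb P}[\ell(y,\Theta x)],
\qquad
q(\Theta;z)=w(x,y;\Theta)\,\ell(y,\Theta x).
\]

\begin{definition}[Debiasing Weights]\label{def:debias}
The function $w$ is debiasing if $\E_{z\sim\D}[q(\Theta;z)]=R(\Theta)$ for all $\Theta\in\B$.
\end{definition}

\begin{definition}[Regularity Assumptions]\label{def:reg}
The loss is convex in its second argument, so $R$ is convex. For each $(x,y)$ in the support of $\D$:
\begin{enumerate}
\item $\|x\|\le\rho$;
\item $\ell(y,\cdot)$ is twice differentiable, with value, gradient and Hessian bounded by $M_\ell,L_\ell,B_\ell$ on the ball of radius $\rho$;
\item $w(x,y;\cdot)$ is twice differentiable, with value, gradient and Hessian bounded by $M_w,L_w,B_w$ on $\B$.
\end{enumerate}
Hessians are measured in operator norm. All seven constants are at least $1$, and $\kappa$ denotes their product.
\end{definition}

As a function of $\Theta$, the loss $\ell(y,\Theta x)$ is $\rho L_\ell$-Lipschitz and has a $\rho^2B_\ell$-Lipschitz gradient. Each term of $\nabla q=\ell\,\nabla w+w\,\nabla\ell$ is therefore a product of bounded Lipschitz maps, and on $\B$,
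\begin{equation}\label{eq:reg}
\|\nabla q(\Theta;z)\|\le G,
\qquad
\|\nabla q(\Theta;z)-\nabla q(U;z)\|\le\beta\|\Theta-U\|,
\end{equation}
where
\[
G=M_\ell L_w+\rho M_wL_\ell\le2\kappa,
\qquad
\beta=M_\ell B_w+2\rho L_\ell L_w+\rho^2M_wB_\ell\le4\kappa^2.
\]

For $\Theta,U\in\B$ and $s\in(0,1]$, convexity gives $R(\Theta)-R(U)\le[R(\Theta)-R(\Theta+s(U-\Theta))]/s$. Substitute $R=\E q$ on the right and let $s\to0$. By bounded convergence,
\begin{equation}\label{eq:convex}
R(\Theta)-R(U)\le\E_{z\sim\D}[\nabla q(\Theta;z)\cdot(\Theta-U)].
\end{equation}
In particular, $R$ is $G$-Lipschitz on $\B$. We fix a minimizer $\Theta^*\in\B$.

\subsection{The algorithms}\label{sec:sgd}

Both algorithms start at $\Theta_1=0$ and set
\[
\Theta_{t+1}=\mathrm{proj}_\B(\Theta_t-\eta_tg_t).
\]
\emph{Single-pass SGD} takes $g_t=\nabla q(\Theta_t;z_t)$ for a fresh $z_t\sim\D$ and returns $\Theta_T$. \emph{Multi-pass SGD} first draws independent examples $z_1,\dots,z_N\sim\D$. It takes $g_t=\nabla q(\Theta_t;z_{I_t})$ for a fresh uniform index $I_t\in\{1,\dots,N\}$ and returns the list $\Theta_1,\dots,\Theta_T$.

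Projection does not increase the distance to any $U\in\B$. Expanding $\|\Theta_t-\eta_tg_t-U\|^2$ thus gives
\begin{equation}\label{eq:step}
2\eta_t\,g_t\cdot(\Theta_t-U)\le\|\Theta_t-U\|^2-\|\Theta_{t+1}-U\|^2+\eta_t^2G^2.
\end{equation}

\section{Generalization guarantees}\label{sec:main}

Throughout this section, $w$ is debiasing and the assumptions of Definition~\ref{def:reg} hold. We begin with Theorem~E.4 of~\cite{source}, with explicit constants.

\begin{theorem}[Single-Pass SGD]\label{thm:single}
With step sizes $\eta_t=(T-t)/(GT^{3/2})$, single-pass SGD satisfies
\[
\E[R(\Theta_T)]-R(\Theta^*)\le G/\sqrt T.
\]
If $T\ge(100G/\epsilon)^2$, then $R(\Theta_T)\le R(\Theta^*)+\epsilon$ with probability at least $99\%$.
\end{theorem}

The main theorem bounds the cost of reusing examples, however many passes are made.

\begin{theorem}[Multi-Pass SGD]\label{thm:multi}
For all $N,T\ge1$ and every constant step size $\eta>0$, multi-pass SGD satisfies
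\begin{equation}\label{eq:main}
\E\Big[\frac1T\sum_{t=1}^TR(\Theta_t)\Big]-R(\Theta^*)
\le\frac1{2\eta T}+\frac{\eta G^2}2+6(G+2\beta)\sqrt{\frac{dL}N}.
\end{equation}
In particular, suppose that
\[
\eta=\frac1{G\sqrt T},\qquad
T\ge\Big(\frac{400\kappa}\epsilon\Big)^2,\qquad
N\ge dL\Big(\frac{12000\kappa^2}\epsilon\Big)^2.
\]
Then, with probability at least $99\%$, some $\Theta_t$ in the output list has $R(\Theta_t)\le R(\Theta^*)+\epsilon$.
\end{theorem}

\begin{remark}
Theorem~E.5 of~\cite{source} has the same conclusion with $\eta=C/\sqrt T$, $N=(dL)^2\,\mathrm{poly}(\kappa)/\epsilon^2$ and $T=\mathrm{poly}(\kappa)/\epsilon^4$, where $C$ depends on the regularity constants. Theorem~\ref{thm:multi} contains it. Indeed, the excess risk never exceeds $2G\le4\kappa$, so only $\epsilon\le4\kappa$ matters, and in that range $\kappa^2/\epsilon^2\le16\kappa^4/\epsilon^4$.
\end{remark}

\subsection{The proof of Theorem~\ref{thm:single}}\label{sec:single}

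\begin{proof}
Following~\cite{zamani}, we move a reference point from $\Theta^*$ to $\Theta_T$. Put $U_0=\Theta^*$ and
\[
V_t=\frac{\Theta_t-U_{t-1}}{T-t+1},\qquad U_t=U_{t-1}+V_t\qquad(1\le t\le T).
\]
Then $U_t\in\B$ and $U_T=\Theta_T$. Convexity and~\eqref{eq:convex} give
\[
R(U_t)-R(U_{t-1})\le\frac{R(\Theta_t)-R(U_{t-1})}{T-t+1}\le\E[g_t\cdot V_t\mid z_1,\dots,z_{t-1}].
\]
Let $\gamma=1/(GT^{3/2})$. For $t<T$ we have $\Theta_t-U_t=(T-t)V_t$ and $\Theta_{t+1}-U_t=(T-t)V_{t+1}$. So~\eqref{eq:step} with $U=U_t$, divided by $(T-t)^2$, reads
\[
2\gamma\,g_t\cdot V_t\le\|V_t\|^2-\|V_{t+1}\|^2+\gamma^2G^2.
\]
This also holds for $t=T$ with $V_{T+1}=0$, because $\|V_T-\gamma g_T\|^2\ge0$. Summing and using $\|V_1\|\le1/T$,
\[
\E[R(\Theta_T)]-R(\Theta^*)\le\frac1{2\gamma T^2}+\frac{\gamma TG^2}2=\frac G{\sqrt T}.
\]
The excess risk is nonnegative, so Markov's inequality gives the second claim.
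\end{proof}

\subsection{The proof of Theorem~\ref{thm:multi}}\label{sec:multi}

One estimate handles the dependence of the iterates on the sample.

\begin{lemma}[Sums of Centered Lipschitz Functions]\label{lem:max}
Let $X_1,\dots,X_N$ be independent random $\Lambda$-Lipschitz functions from the unit ball $\B\subset\R^m$ to $\R$, with $\E X_i(\theta)=0$ for all $i$ and $\theta$. Then
\[
\E\max_{\theta\in\B}\sum_{i=1}^NX_i(\theta)\le\Lambda\sqrt{2\pi mN}.
\]
\end{lemma}

\begin{proof}
Let $\xi\sim\mathcal N(0,2\pi\Lambda^2I_m)$. The variance is chosen so that $\E\max\{0,\xi\cdot v\}=\Lambda\|v\|$ for every $v$. Fix a continuous function $F:\B\to\R$ and a maximizer $u$ of $F$. For every $\theta\in\B$,
\begin{equation}\label{eq:key}
\begin{aligned}
F(\theta)+X_i(\theta)-X_i(u)&\le F(\theta)+\Lambda\|\theta-u\|\\
&=\E_\xi\max\{F(\theta),\ F(\theta)+\xi\cdot(\theta-u)\}\\
&\le\E_\xi\max_{v\in\B}\{F(v)+\xi\cdot(v-u)\},
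\end{aligned}
\end{equation}
where the last step tries $v=u$ and $v=\theta$. Maximize over $\theta$ and take expectations.\footnote{The maxima are measurable because they can be taken over a countable dense set. They are integrable because $|X_i(\theta)|\le|X_i(0)|+\Lambda$.} Since $X_i(u)$ and $\xi\cdot u$ have mean zero,
\[
\E\max_\theta\{F(\theta)+X_i(\theta)\}\le\E\max_\theta\{F(\theta)+\xi\cdot\theta\}.
\]
Now take copies $\xi_1,\dots,\xi_N$ of $\xi$, independent of each other and of the $X_i$. Apply this inequality for $i=1,\dots,N$ in turn, conditionally on $F(\theta)=\sum_{j<i}\xi_j\cdot\theta+\sum_{j>i}X_j(\theta)$, which is independent of $X_i$ and $\xi_i$. We obtain
\[
\E\max_\theta\sum_iX_i(\theta)\le\E\max_\theta\sum_i\xi_i\cdot\theta=\E\Big\|\sum_i\xi_i\Big\|\le\Big(\E\Big\|\sum_i\xi_i\Big\|^2\Big)^{1/2}=\Lambda\sqrt{2\pi mN}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
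Define
\[
h(\Theta;z)=\nabla q(\Theta;z)\cdot(\Theta-\Theta^*),
\qquad
X_i(\Theta)=\E_{z\sim\D}[h(\Theta;z)]-h(\Theta;z_i).
\]
By~\eqref{eq:reg} and $\|\Theta-\Theta^*\|\le2$, the function $h(\cdot;z)$ is $(G+2\beta)$-Lipschitz. So Lemma~\ref{lem:max} applies with $\Lambda=2(G+2\beta)$, and $\Delta=\max_{\Theta\in\B}\frac1N\sum_iX_i(\Theta)$ satisfies $\E\Delta\le6(G+2\beta)\sqrt{dL/N}$. By~\eqref{eq:convex},
\begin{equation}\label{eq:all}
R(\Theta)-R(\Theta^*)\le\frac1N\sum_{i=1}^Nh(\Theta;z_i)+\Delta\qquad\text{for all }\Theta\in\B.
\end{equation}
At $\Theta=\Theta_t$, the average on the right is the conditional mean of $g_t\cdot(\Theta_t-\Theta^*)$ given the sample and $I_1,\dots,I_{t-1}$. Hence
\[
\E[R(\Theta_t)]-R(\Theta^*)\le\E[g_t\cdot(\Theta_t-\Theta^*)]+\E\Delta.
\]
Finally, \eqref{eq:step} with $U=\Theta^*$ telescopes. Since $\|\Theta_1-\Theta^*\|\le1$,
\[
\frac1T\sum_{t=1}^Tg_t\cdot(\Theta_t-\Theta^*)\le\frac1{2\eta T}+\frac{\eta G^2}2,
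\]
which proves~\eqref{eq:main}.

For the stated $\eta$, $T$ and $N$, the right side of~\eqref{eq:main} is at most $2\kappa/\sqrt T+60\kappa^2\sqrt{dL/N}\le\epsilon/100$. By Markov's inequality, with probability at least $99\%$ the average excess risk is at most $\epsilon$, and then so is the smallest.
\end{proof}

\begin{remark}
By convexity of $R$, the same guarantee holds for the single vector $\frac1T\sum_t\Theta_t$. One does not need to identify the good entry of the list.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Multi-pass SGD with debiasing weights can be analyzed without non-convex optimization theory. The usual telescoping sum applies unchanged, and reusing examples adds one error term, which a comparison with linear functions controls. Like the original theorem, our result concerns exactly debiasing weights that are differentiated along with the loss. It does not cover the estimated and clipped weights used in the experiments of~\cite{source}.

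\begin{thebibliography}{99}
\bibitem{anthony} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{bucilua} C. Bucilu\u{a}, R. Caruana and A. Niculescu-Mizil. Model compression. \emph{KDD}, 2006.
\bibitem{foster} D. J. Foster, A. Sekhari and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059, 2018.
\bibitem{hendrickx} J. Hendrickx and A. Olshevsky. Convex SGD: Generalization without early stopping. arXiv:2401.04067, 2024.
\bibitem{hinton} G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
\bibitem{source} F. Iliopoulos, V. Kontonis, C. Baykal, G. Menghani, K. Trinh and E. Vee. Weighted distillation with unlabeled examples. \emph{NeurIPS}, 2022. arXiv:2210.06711.
\bibitem{jain} P. Jain, D. Nagaraj and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{SIAM Journal on Optimization}, 2021.
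\bibitem{kale} S. Kale, A. Sekhari and K. Sridharan. SGD: The role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074, 2021.
\bibitem{khribch} E. M. Khribch and B.-E. Ch\'erief-Abdellatif. Convex order under a tail envelope. arXiv:2612.04017, 2026.
\bibitem{liu} Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531, 2023.
\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.
\bibitem{mei} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 2018.
\bibitem{meir} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 2003.
\bibitem{shamir} O. Shamir. Without-replacement sampling for stochastic gradient methods: Convergence results and application to distributed optimization. arXiv:1603.00570, 2016.
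\bibitem{zamani} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Further consequences: optimization aspects}

We keep the assumptions and notation of Section~\ref{sec:multi}. Although the proof avoids stationary points, it recovers Proposition~4.3 of~\cite{source}.

\begin{proposition}[Stationary Points]
With probability at least $99\%$, every $\Theta\in\B$ such that $\frac1N\sum_i\nabla q(\Theta;z_i)\cdot(\Theta-U)\le\epsilon\|\Theta-U\|$ for all $U\in\B$ satisfies
\[
R(\Theta)-R(\Theta^*)\le2\epsilon+600(G+2\beta)\sqrt{dL/N}.
\]
\end{proposition}

\begin{proof}
Taking $U=\Theta^*$ bounds the average in~\eqref{eq:all} by $2\epsilon$. Since $X_i(\Theta^*)=0$, we have $\Delta\ge0$, and Markov's inequality applies to $\Delta$.
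\end{proof}

The authors of~\cite{source} also remark that one may reshuffle the sample in each epoch. We prove this by looking at the examples not yet used, an idea from Shamir's analysis of sampling without replacement~\cite{shamir}.

\begin{proposition}[Random Reshuffling]
If each epoch visits the sample in a fresh uniformly random order, then~\eqref{eq:main} holds with $12$ in place of $6$.
\end{proposition}

\begin{proof}
Let $J_t$ be the set of indices not yet used in the current epoch just before step $t$, and let $n_t=|J_t|$. Given the sample and the earlier indices, $I_t$ is uniform on $J_t$. As $J_t$ is independent of the sample, Lemma~\ref{lem:max} applies to $(X_i)_{i\in J_t}$ conditionally on $J_t$. Averaging over $J_t$ in~\eqref{eq:all} therefore gives
\[
\E[R(\Theta_t)]-R(\Theta^*)\le\E[g_t\cdot(\Theta_t-\Theta^*)]+6(G+2\beta)\sqrt{dL/n_t}.
\]
Within an epoch $n_t^{-1/2}$ increases, so its average over any initial segment is at most $\frac1N\sum_{n=1}^Nn^{-1/2}\le2/\sqrt N$. The first term telescopes as before.
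\end{proof}

\section{Consistency: statistical aspects}

Theorem~4.1 of~\cite{source} is a separate statement about arbitrary predictors $f$. We include a proof for completeness and claim no novelty for it.

In its noise model, the label of $x$ is $y_{\rm adv}(x)$ with probability $p(x)$ and $f_{\rm true}(x)$ otherwise. Write $a=\ell(f_{\rm true}(x),f(x))$ and $b=\ell(y_{\rm adv}(x),f(x))$. The weight is $w_f(x)=a/(a+p(x)(b-a))$, assumed well defined, and $\mathrm{Bias}(f)=\E[p(x)(b-a)]$. The theorem says that the weighted and unweighted empirical risks tend to $R(f)=\E a$ and $R(f)+\mathrm{Bias}(f)$, respectively. Since
\[
\E[\ell(y,f(x))\mid x]=a+p(x)(b-a),
\]
these limits are the respective means. For each $f$, the claim is thus the strong law of large numbers.

Uniformity in $f$ follows from the textbook double-sample argument~\cite{anthony}, under the usual measurability conventions. As in~\cite{source}, suppose that each of the two loss classes takes values in $[0,1]$ and has, on any $2n$ points, a $1/n$-cover in the maximum norm of size $K_n\le\mathrm{poly}(n)$. Let $n\ge\max\{2/\epsilon^2,8/\epsilon\}$. By Chebyshev's inequality, the probability that some empirical mean on $n$ examples errs by more than $\epsilon$ is at most twice the probability that some function's means on two independent samples differ by more than $\epsilon/2$. In that event, some member of the cover has a difference above $\epsilon/4$. Condition on the $2n$ points and swap each pair at random. Hoeffding's inequality and a union bound then bound the original probability by $4K_ne^{-n\epsilon^2/32}$. This is summable in $n$, so the convergence is almost surely uniform.

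\end{document}
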